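# Competing with the Bayes-Optimal Policy in Stochastic Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for bandits with graph feedback are usually stated through a parameter of the graph. We ask instead how close an efficient policy can come to the Bayes-optimal policy for the given graph, prior and horizon. We introduce proportionally fair sampling, a one-step rule that does not know the horizon $T$. Consider $K$ independent arms with arbitrary priors, on any deterministic or i.i.d. random graph. The expected number of suboptimal plays of our rule is within a factor $O(\log K\log T)$ of the optimum, up to an additive constant. A factor $\Omega(\log K)$ is unavoidable unless $\mathrm{NP}=\mathrm{RP}$. For Bayesian regret, the rule is within a polylogarithmic factor of the optimum when the posteriors are log-concave and have no sharp upper edge, as in the Gaussian and Gamma–Poisson models. Some restriction on the prior is necessary. For Bernoulli arms with uniform priors, no polynomial-time policy is within a factor $2^{\log^{1-\varepsilon}K}$ of the optimal Bayesian regret, unless NP has randomized quasi-polynomial-time algorithms.

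## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms whose reward distributions are unknown. Under graph feedback (Mannor and Shamir 2011; Caron et al. 2012), each choice also reveals samples from the neighbors of the chosen arm. An offer made to one user of a social network, for instance, may show how her friends would have responded. A poor arm can then be worth playing for what it reveals.

Once a prior is fixed, this problem has an optimal policy, given by a dynamic program of exponential size. Without side observations, much is known about it. Gittins indices solve the discounted problem, and Thompson sampling makes at most twice the optimal number of suboptimal plays (Sellke and Valiant 2026). Both results assume that a play is informative about one arm only.

Liu, Buccapatnam and Shroff (2018) adapted Thompson sampling and Information Directed Sampling (IDS) to graph feedback, and bounded the Bayesian regret through the clique cover number. In their Beta–Bernoulli experiments the graph-aware policies did best, and they asked for guarantees that capture this better use of the graph. The strongest such guarantee would compare a policy with the Bayes-optimal one on every graph and at every horizon. Our contributions concern when this is possible.

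- We propose *proportionally fair sampling* (PFS). For **every** product prior, reward model and graph, its expected number of suboptimal plays is at most $O(\log K\log T)$ times the optimum, plus one (Theorem 1). Thompson sampling can lose a factor $\Omega(K)$. Unless $\mathrm{NP}=\mathrm{RP}$, every efficient policy loses $\Omega(\log K)$.
- For Bayesian regret, we bound the competitive ratio of PFS by a parameter that measures how abruptly the upper tails of the posteriors end (Theorem 2). The ratio is $O(\log^3K\log(KT))$ for Gaussian arms. Up to this factor, PFS inherits every Bayesian regret bound that any policy satisfies.
- For Bernoulli arms with uniform priors, the model of the experiments above, the optimal Bayesian regret is hard to approximate within an almost polynomial factor (Theorem 3). Thus the two standard conjugate models of the bandit literature differ sharply under graph feedback.

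## 2 Related Work

IDS is due to Russo and Van Roy (2014). Liu, Zheng and Shroff (2018) replaced the clique cover number by the independence number, and Hao, Lattimore and Qin (2022) also obtained bounds in the domination number. Minimax rates appear in Eldowa et al. (2023), Chen, He and Zhang (2023), and Kocák and Carpentier (2023). Foster, Golowich and Han (2023) treat general feedback. Asymptotic instance-dependent bounds appear in Buccapatnam, Eryilmaz and Shroff (2014) and Wu, György and Szepesvári (2015). None of these works compares a policy with the optimum for a given prior and a finite horizon.

The closest result is the factor 2 of Sellke and Valiant (2026), which settled a conjecture of Guha and Munagala (2014). Theorem 1 is its counterpart for arbitrary graphs. Constant-factor approximations of the optimal *reward* (Guha and Munagala 2013) do not control regret. Singhvi, Zou and Bhattacharjee (2026) prove asymptotic Bayes optimality of IDS in a high-dimensional linear model. We know of no earlier polylogarithmic competitive ratio for general feedback graphs.

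We borrow several ideas. Proportional fairness is due to Kelly (1997), and Im, Kulkarni and Munagala (2014) used it to schedule jobs of unknown size. Our cap of twice the greedy loss mirrors a property of IDS (Kirschner et al. 2021). Reserving weight for a leading arm follows top-two sampling (Russo 2016). Lemma 2 combines a revealment argument for decision trees (O'Donnell et al. 2005) with a threshold as in Samuel-Cahn (1984). The policy used in our reduction searches for long runs of successes, as in Berry et al. (1997).

## 3 Problem Formulation

### 3.1 Stochastic Bandit Model

Let $K,T\ge2$. Arm $i$ has a parameter $\theta_i$ in a standard Borel space, and $\theta_1,\dots,\theta_K$ are independent under a known prior. Given $\theta$, all samples are independent, and those of arm $i$ have a law determined by $\theta_i$, with mean $\mu_i$. Let $A^*$ be the arm with the largest mean, with ties broken by index.

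We study two losses for playing arm $a$:
$$D_a=\mathbf 1\{a\ne A^*\}\quad\text{(mistakes)},\qquad D_a=\mu_{A^*}-\mu_a\quad\text{(regret)}.$$
For a policy $\pi$ that plays $A_1,A_2,\dots$, put
$$L_T(\pi)=\mathbb E\sum_{t=1}^TD_{A_t},\qquad \mathrm{OPT}_T=\inf_\pi L_T(\pi).$$
The infimum is over all adaptive policies. They may know $T$ and use unlimited computation. Throughout, $C$ denotes a universal constant whose value may change.

### 3.2 Graph Feedback Model

In each round a directed graph on the arms is drawn from a fixed law, independently of everything else and after the learner has chosen. The learner receives one sample from every out-neighbor of $A_t$.

Let $G(a,i)$ be the probability that playing $a$ reveals $i$. The matrix $G$ is known and has no zero column, which is automatic with self-loops. Deterministic graphs and Erdős–Rényi feedback with a fixed parameter are special cases.

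### 3.3 Randomized Policies

Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb E_t$ be expectation given $\mathcal F_t$. A policy draws $A_t$ from an $\mathcal F_t$-measurable distribution $\pi_t$. Define
$$\alpha_t(i)=\mathbb P(A^*=i\mid\mathcal F_t),\qquad \Delta_t(a)=\mathbb E_tD_a,\qquad \delta_t=\min_a\Delta_t(a).$$
An arm is *greedy* if it attains $\delta_t$. As a minimum of martingales, $\delta_t$ is a supermartingale. We drop the subscript $t$ when discussing a single posterior.

## 4 Algorithms

PFS keeps an *incumbent* arm $b_t$, whose expected loss is $X_t=\Delta_t(b_t)$. It gives arm $i$ the weight
$$w_t(i)=\alpha_t(i)+\frac{\mathbb E_t[D_{b_t}\mathbf 1\{A^*=i\}]}{X_t}+\mathbf 1\{i=b_t\}.\tag{1}$$
The middle term is the share of the incumbent's loss that is due to arm $i$. The weights sum to 3. We write $w_t(S)=\sum_{i\in S}w_t(i)$.

> **Algorithm 1: Proportionally fair sampling.** For $t=1,2,\dots$:
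>
> 1. **Incumbent.** If $t>1$ and $\Delta_t(b_{t-1})\le2\delta_t$, set $b_t=b_{t-1}$. Otherwise let $b_t$ be greedy.
> 2. **Policy.** If $\delta_t=0$, let $\pi_t$ be the point mass at $b_t$. Otherwise let $\pi_t$ solve, over probability vectors $\pi$,
> $$\max\ \sum_iw_t(i)\log(\pi^\top G)_i\quad\text{subject to}\quad\pi^\top\Delta_t\le2\delta_t.\tag{2}$$
> 3. **Play.** Draw $A_t\sim\pi_t$, collect the samples and update the posterior.

Without side observations, the maximizer of $\sum_i\alpha_t(i)\log\pi(i)$ is $\alpha_t$, so (2) builds on Thompson sampling. IDS instead scores a distribution by an information gain that is linear in the observation probabilities. The logarithm spares us from knowing how many samples each arm needs, through the following inequality.

**Proposition 1.** *Suppose $\delta_t>0$, and let $y_t=\pi_t^\top G$. For every arm $a$,*
$$\sum_{i:\,w_t(i)>0}w_t(i)\frac{G(a,i)}{y_t(i)}\le\frac{3\Delta_t(a)}{\delta_t}.\tag{3}$$

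The proof is in Appendix A.1. Informally, no other way of spending loss observes a substantial share of the weight much faster than PFS does.

## 5 Regret Analysis

We first give a general bound and then apply it to the two losses.

An *inspection* is a randomized procedure that opens arms one at a time, adaptively. Opening arm $i$ reveals $\theta_i$ and an infinite sequence of its samples. Let $S$ be the final set of opened arms. Let $\mathcal G$ be generated by the random seed and the revealed data. Put $\kappa=10^{-4}$.

**Definition 1.** Let $H\ge1$. A product law of $\theta$ is *$H$-stable* if $\delta=0$ or if both of the following hold.

- **(S1)** With probability at least $0.95$, all arms satisfy $\Delta(a)\le H(D_a+\delta)$.
- **(S2)** Let $\Delta(b)\le2\delta$, and let $w$ be the weights (1) for incumbent $b$. If an inspection always has $w(S)\le\kappa$, then $\min_a\mathbb E[D_a\mid\mathcal G]\ge\delta/H$ with probability at least $0.9$.

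Condition (S1) says that arms which look expensive are expensive. Condition (S2) says that knowing arms of small total weight does not remove the loss.

**Lemma 1 (General bound).** *Suppose that every posterior is almost surely $H$-stable, and let $\bar D=\max\{1,\|\max_aD_a\|_{L^2}\}$. Then, for all $T\ge2$,*
$$L_T(\mathrm{PFS})\le CH^2\log K\,\log(T\bar D)\cdot\mathrm{OPT}_T+1.$$

The proof, in Appendix A.2, lets a rival policy read the same samples as PFS. If the weights stayed still for long, then by (3) PFS would collect more samples than the rival on nearly all of the weight. Stability would then force the rival to have a large loss. So the weights must keep moving, and an entropy argument limits how often they can move.

### 5.1 Mistakes under Arbitrary Priors

For mistakes, every product law is $20$-stable (Appendix A.3). This gives our first main result.

**Theorem 1.** *For the mistake loss, every product prior, every graph and every $T\ge2$,*
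$$L_T(\mathrm{PFS})\le C\log K\,\log T\cdot\mathrm{OPT}_T+1.$$

The ratio involves no property of the prior or of the reward distributions, which may be nonparametric.

Thompson sampling has no such guarantee. Let one arm with known reward $0$ observe $K-1$ arms whose noiseless rewards are i.i.d. uniform on $[0,1]$, and let each of those observe only itself. One mistake suffices. Thompson sampling never plays the revealing arm, so by symmetry it makes at least $(K-2)/2$ mistakes in expectation when $T\ge K$.

### 5.2 Bayesian Regret

For regret, a suboptimal arm may turn out to be almost free, and hence a cheap source of side observations. The next condition limits this effect.

**Definition 2.** Let $\Lambda\ge1$. A random variable $\mu$ with mean $m$ is *$\Lambda$-soft* if it has a log-concave density $f$ with
$$(x-m)f(x)\le\Lambda\big(\mathbb P(\mu>x)+1/K\big)\qquad\text{for all }x\ge m.$$

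**Theorem 2.** *Scale the rewards so that $\mathbb E\mu_i^2\le1$ for all $i$. Suppose that, almost surely, each $\mu_i$ is $\Lambda$-soft under every posterior. Then, for the regret loss, every graph and every $T\ge2$,*
$$L_T(\mathrm{PFS})\le C\Lambda^2\log K\,\log(KT)\cdot\mathrm{OPT}_T+1.$$

**Corollary 1.** *Theorem 2 applies to the following models. The priors may differ across arms.*

| Prior | Rewards | $\Lambda$ | Competitive ratio |
|---|---|---|---|
| Gaussian | Gaussian, known positive variances | $O(\log K)$ | $O(\log^3K\log(KT))$ |
| Gamma, shape at least 1 | Poisson | $O(\log^2K)$ | $O(\log^5K\log(KT))$ |
| Beta$(p_i,q_i)$ with $p_i\ge1$, $q_i\ge q\ge1$ | Bernoulli | $O(K^{1/q}\log^2K)$ | $O(K^{2/q}\log^5K\log(KT))$ |

The proofs are in Appendices A.4 and A.5. The last ratio is polylogarithmic when $q\ge\log K$, but polynomial for the uniform prior. Theorem 3 below shows that a superpolylogarithmic loss is unavoidable for that prior.

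## 6 Computation

### 6.1 Updating the Statistics

The posterior remains a product, so all statistics are one-dimensional integrals. Let $f_i$ and $F_i$ be the posterior density and distribution function of $\mu_i$. Then $\alpha(i)=\int f_i\prod_{j\ne i}F_j$. For regret and $i\ne b$,
$$\mathbb E[D_b\mathbf 1\{A^*=i\}]=\int f_i(x)\,\mathbb E(x-\mu_b)_+\prod_{j\ne i,b}F_j(x)\,dx.$$
For finitely supported priors these become finite sums.

Problem (2) is a concave maximization in $K$ variables. An approximate solution suffices: the analysis uses optimality only through (3), where the constant 3 may be replaced by any larger constant.

### 6.2 Complexity of Competing with the Optimal Policy

Call a policy *efficient* if, given the instance, it runs in randomized time polynomial in $K$ and $T$. Call it *$r$-competitive* if $L_T\le r(\mathrm{OPT}_T+1)$. Both results below use deterministic directed graphs with all self-loops.

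**Proposition 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient policy is $o(\log K)$-competitive for mistakes. This holds even if $T\le K^3$ and each prior has at most two atoms.*

The proof is in Appendix A.6. For regret the obstruction is much stronger.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Let the rewards be Bernoulli, with means that are i.i.d. uniform on $[0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, no efficient policy is $2^{\log^{1-\varepsilon}K}$-competitive for regret on all graphs, even for $T\le K^2$.*

The prior is fixed, so the whole difficulty lies in the graph. The theorem applies to any polynomial-time implementation of Thompson sampling or IDS. The proof, in Appendix B, builds two sources of side observations whose benefits multiply. They act as an AND gate in a reduction from Label Cover.

## 7 Conclusion

A single one-step rule competes with the Bayes-optimal policy on every feedback graph. For mistakes it does so under every product prior, and for regret under priors with soft upper tails. Under the stated complexity assumption, no efficient policy does so for regret in the uniform Bernoulli model.

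Several questions remain. For mistakes, a factor $\log T$ separates Theorem 1 from Proposition 2. We do not know whether Theorem 3 holds for undirected graphs. Our guarantees require the law of the graph to be constant in time. Finally, our constants are large, and we have not tested PFS numerically.

## Appendix A: Proofs

We begin with two facts and two lemmas. We regard the samples of each arm as a sequence that is drawn in advance and read in order.

**Fact 1.** *(a) Given the history of any policy, the pairs consisting of $\theta_i$ and the unread samples of arm $i$ are independent across arms. (b) For an inspection, the event $\{i\in S\}$ is independent of the data of arm $i$. Given $\mathcal G$, the arms outside $S$ have their original joint law.*

Part (a) holds because the likelihood of a history factorizes over arms. Part (b) holds because every decision depends only on the seed and on arms already opened.

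**Fact 2** (Lovász and Vempala 2007; Kim and Samworth 2016). *A log-concave density with mean $m$ and variance $\sigma^2$ satisfies $f\le1/\sigma$ and $f(x)\le(C/\sigma)e^{-|x-m|/(C\sigma)}$.*

**Lemma 2.** *In the setting of (S2), for either loss:*

1. *$\mathbb P(A^*\in S)\le0.02$.*
2. *$\mathbb E[D_a\mid\mathcal G]\ge\Delta(a)-2\kappa\delta$ for every $a\notin S$.*

*Proof.* By (1), every possible value $S_0$ of $S$ satisfies
$$b\notin S_0,\qquad\alpha(S_0)\le\kappa,\qquad\mathbb E[D_b\mathbf 1\{A^*\in S_0\}]\le2\kappa\delta.$$

For part 1, order the distinct keys $\xi_i=(\mu_i,-i)$ lexicographically, and let $M$ be the largest. Choose a quantile $x$ with $\mathbb P(M<x)\le0.01\le\mathbb P(M\le x)$. By independence, $\alpha(i)\ge0.01\,\mathbb P(\xi_i\ge x)$. Fact 1(b) now gives
$$\mathbb P(A^*\in S)\le0.01+\sum_i\mathbb P(i\in S)\,\mathbb P(\xi_i\ge x)\le0.01+100\,\mathbb E\alpha(S)\le0.02.$$

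For part 2, let $D_a'$ be the loss of $a$ when the arms of $S_0$ are deleted. It depends only on the remaining arms. Since $b\notin S_0$,
$$D_a\ge D'_a\ge D_a-D_b\mathbf 1\{A^*\in S_0\}.$$
On $\{S=S_0\}$, Fact 1(b) gives $\mathbb E[D_a\mid\mathcal G]\ge\mathbb ED'_a\ge\Delta(a)-2\kappa\delta$. ∎

**Lemma 3.** *Let $\mu$ be $\Lambda$-soft with mean $m$. If $x>m$ and $0\le x'-x\le(x-m)/(200\Lambda)$, then*
$$\mathbb P(x\le\mu\le x')\le0.01\big(\mathbb P(\mu>x')+1/K\big).$$

*Proof.* The function $\psi(u)=\mathbb P(\mu>u)+1/K$ satisfies $-\psi'/\psi\le\Lambda/(x-m)$ almost everywhere on $[x,x']$. Hence $\psi(x)\le e^{1/200}\psi(x')\le1.01\,\psi(x')$. ∎

### A.1 Proof of Proposition 1

The feasible set of (2) is compact and convex, and it contains a distribution of full support. So the maximum is attained and finite, and $y_t(i)>0$ whenever $w_t(i)>0$. First-order optimality gives
$$\sum_{i:\,w_t(i)>0}w_t(i)\frac{(\pi^\top G)_i}{y_t(i)}\le3$$
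for every feasible $\pi$. Let $\pi$ play $a$ with probability $\delta_t/\Delta_t(a)$, and a greedy arm otherwise. This distribution is feasible, and (3) follows. ∎

### A.2 Proof of Lemma 1

Fix a rival policy $\pi^\circ$, and let $R(\theta)$ be its expected $T$-round loss under $\theta$. The process $V_t=\mathbb E_tR(\theta)$ is a martingale with $V_1=L_T(\pi^\circ)$. The rival's first action does not depend on $\theta$, so $V_t\ge\delta_t$.

Split the run of PFS into *epochs*, the first starting at time 1. An epoch that starts at time $s$ consists of the times $s\le t<s'$. Here $s'$ is the first $t>s$ at which one of the following holds:
$$t=T+1,\qquad b_t\ne b_s,\qquad X_t\notin[X_s/4,\,4X_s],\qquad V_t>100V_s.$$
If $s'\le T$, the next epoch starts at $s'$.

In Steps 1 and 2 we fix an epoch with $X=X_s>0$ and condition on $\mathcal F_s$. Put $b=b_s$ and $U=100V_s$, so that $U\ge X$. Throughout the epoch, $X/8\le\delta_t\le4X$ and $V_t\le U$. Set
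$$\eta=10^{-6},\qquad n=\lceil80HU/X\rceil,\qquad N=\lceil7200Hn/\eta\rceil.$$

Split the epoch into *phases* in the same way. A phase that starts at time $r$ stops at the first $t>r$ at which $t=s'$, or $\|w_t-w_r\|_1>\eta$, or $t=r+N$. Call the phase a *move* if the second condition holds and the first does not. Call it *idle* if only the third holds.

**Step 1: given its past, a phase is idle with probability at most $0.6$.**

We may assume $N\le T$, since otherwise no phase is idle. Condition on $\mathcal F_r$, renumber time so that $r=1$, and discard the samples already read.

Run PFS for $N$ rounds, and let $k_i$ be the number of samples it reads from arm $i$. Put $\mathcal F=\mathcal F_{N+1}$ and $w'=w_{N+1}$. Let $\mathcal E\in\mathcal F$ be the event that the phase is idle.

Now run $\pi^\circ$ from scratch for $n\le T$ rounds on the *same* sample sequences, with its own independent seed and graphs. Suppose it plays $a_1,\dots,a_n$ and reads $n_i$ samples from arm $i$. Put
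$$\mathcal L=\sum_{j\le n}D_{a_j},\qquad S=\{i:n_i>k_i\}.$$
Then $\mathbb E\mathcal L\le U$. We split $\mathcal E$ according to the value of $w'(S)$.

*The case $w'(S)\le\kappa$.* Given $\mathcal F$, the rival can be simulated by an inspection of the posterior at time $N+1$. The inspection opens arm $i$ when the rival needs its sample number $k_i+1$. We make it halt instead if this would raise the opened weight above $\kappa$.

Let $\mathcal G$ consist of $\mathcal F$ and the information of this inspection. The event $\{w'(S)\le\kappa\}$ says that the inspection does not halt early. It belongs to $\mathcal G$, and on it all the $a_j$ are determined by $\mathcal G$.

Let $\mathcal E'\in\mathcal G$ be the part of $\mathcal E\cap\{w'(S)\le\kappa\}$ on which $\min_a\mathbb E[D_a\mid\mathcal G]\ge X/(8H)$. Then
$$U\ge\mathbb E[\mathcal L\mathbf 1_{\mathcal E'}]\ge\frac{nX}{8H}\,\mathbb P(\mathcal E'),$$
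so $\mathbb P(\mathcal E')\le0.1$. By (S2), the remaining part has probability at most $0.1$. Therefore
$$\mathbb P(\mathcal E,\ w'(S)\le\kappa)\le0.2.\tag{4}$$

*The case $w'(S)>\kappa$.* Call arm $i$ *unlucky* if $\sum_{t\le N}y_t(i)>30(k_i+1)$. Since $1-y/2\le e^{-y/2}$, iterated conditioning gives
$$\mathbb E\Big[2^{-k_i}\exp\Big(\tfrac12\sum_{t\le N}y_t(i)\Big)\Big]\le1.$$
So each arm is unlucky with probability at most $e^{-15}$. The set $I$ of unlucky arms therefore satisfies $\mathbb Ew_1(I)\le3e^{-15}\le\eta$.

For $t\le N$, let $J_t$ be the largest $J\le n$ with $\sum_{j\le J}\Delta_t(a_j)\le5HnX$. Let $n_{t,i}$ be the number of samples of arm $i$ that the rival reads in its first $J_t$ rounds. Given $\mathcal F$, both $a_j$ and the event $\{j\le J_t\}$ are determined before the rival's $j$-th graph is drawn. Hence
$$\mathbb E[n_{t,i}\mid\mathcal F]=\mathbb E\Big[\sum_{j\le J_t}G(a_j,i)\,\Big|\,\mathcal F\Big].$$
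Define $Q_t=\{i:y_t(i)\le60\,n_{t,i}/N\}$. On $\mathcal E$, inequality (3) yields
$$\mathbb E[w_t(Q_t)\mid\mathcal F]\le\frac{60}N\,\mathbb E\Big[\sum_{i:\,w_t(i)>0}\frac{w_t(i)\,n_{t,i}}{y_t(i)}\,\Big|\,\mathcal F\Big]\le\frac{60}{N}\cdot\frac{15HnX}{\delta_t}\le\eta.\tag{5}$$

Call round $t$ *regular* if $\Delta_t(a)\le H(D_a+\delta_t)$ for all $a$. Let $\mathcal E''$ be the part of $\mathcal E$ on which $\mathcal L\le10U$ and at least $3N/4$ rounds are regular. By (S1) and Markov's inequality, $\mathbb P(\mathcal E\setminus\mathcal E'')\le0.1+0.2$.

On $\mathcal E''$, every regular round $t$ satisfies
$$\sum_{j\le n}\Delta_t(a_j)\le H(10U+4nX)\le5HnX,$$
and so $n_{t,i}=n_i$ for all $i$.

Now let $i\in S\setminus I$. Then $\sum_ty_t(i)\le30n_i$, so at least $N/2$ rounds have $y_t(i)\le60n_i/N$. On $\mathcal E''$, at least $N/4$ of these rounds are regular, and $i\in Q_t$ for each of them. The weights stay within $\eta$ of $w_1$, so on $\mathcal E''$,
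$$w'(S)\le\eta+w_1(I)+\frac4N\sum_{t\le N}\big(w_t(Q_t)+\eta\big).$$
By (5), $\mathbb E[w'(S)\mathbf 1_{\mathcal E''}]\le10\eta$. Therefore
$$\mathbb P(\mathcal E,\ w'(S)>\kappa)\le0.3+10\eta/\kappa=0.4.$$
Together with (4), this proves Step 1.

**Step 2: the expected loss of the epoch is at most $\Gamma V_s$, where $\Gamma=CH^2\log K$.**

Let $u_t(i)=\mathbb E_t[D_b\mathbf 1\{A^*=i\}]/X$. Then $z_t=(\alpha_t,u_t)$ is a nonnegative martingale in $\mathbb R^{2K}$, and $\|u_t\|_1\in[1/4,4]$ during the epoch. The middle term of (1) equals $u_t/\|u_t\|_1$. Hence $\|w_t-w_r\|_1\le8\|z_t-z_r\|_1$ for times $r,t$ in the epoch.

Put $\Phi(z)=\sum_j\phi(z_j)$, where $\phi(x)=x\log(1+1/x)$. Then $\Phi\ge0$, and Jensen's inequality gives $\Phi(z_s)\le2\log(1+K)$. Since $\phi''(x)=-1/(x(1+x)^2)$, the Bregman divergence
$$\beta(z',z)=\Phi(z)+\langle\nabla\Phi(z),z'-z\rangle-\Phi(z')$$
is nonnegative. Coordinates that equal zero stay at zero and are omitted.

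For a move from $z$ to $z'$, all coordinates are at most 4 and both vectors have total mass at most 5. By Taylor's theorem and the Cauchy–Schwarz inequality,
$$\beta(z',z)\ge\sum_j\frac{(z'_j-z_j)^2}{50(z_j+z'_j)}\ge\frac{\|z'-z\|_1^2}{500}\ge\frac{(\eta/8)^2}{500}.$$
By optional stopping, the linear term of $\beta$ has conditional mean zero in every phase. So the expected sum of $\beta$ over all phases is at most $\Phi(z_s)$, and the expected number of moves is at most $C\log K$.

A phase that is not idle is either a move or the last phase. By Step 1, the expected number of phases is therefore at most $(C\log K+1)/0.4$. By the constraint in (2), each phase has expected loss at most $8XN\le CH^2V_s$. This proves Step 2.

**Step 3: summing over epochs.**

We always have $L_T(\mathrm{PFS})\le2T\delta_1\le2TV_1$, so we may assume $\Gamma\le2T$.

For an epoch from $s$ to $s'$, put $Z=\Delta_{s'}(b_s)/X_s$. Then $\mathbb E_sZ=1$ and $X_{s'}/X_s\le Z$. If $s'\le T$, one of three things has happened.

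- The incumbent changed. Then $\sqrt{X_{s'}/X_s}\le\sqrt{Z/2}\le0.4(1+Z)$.
- The incumbent stayed and $Z\notin[1/4,4]$. Then $\sqrt Z\le0.4(1+Z)$.
- $V_{s'}>100V_s$. This has conditional probability at most $0.01$, so it contributes at most $0.1$ to $\mathbb E_s\sqrt Z$.

Consequently $\mathbb E_s[\sqrt{X_{s'}}\,\mathbf 1\{s'\le T\}]\le0.9\sqrt{X_s}$.

Let $E_k$ be the event that a $k$-th epoch exists and that each of the first $k$ epochs starts with $X_s\ge1/(4T)$. Let $s_k$ be the starting time of that epoch. Iterating the last inequality gives $\mathbb P(E_k)\le0.9^{k-1}\sqrt{4T\bar D}$.

Once an epoch starts with $X_s<1/(4T)$, the remaining expected loss is at most $1/2$, because $\delta_t$ is a supermartingale. Also $\mathbb E[V_{s_k}\mathbf 1_{E_k}]=\mathbb E[R\,\mathbf 1_{E_k}]$ and $\|R\|_{L^2}\le T\bar D$. By Step 2,
$$L_T(\mathrm{PFS})\le\frac12+\Gamma\sum_{k\ge1}\min\Big\{V_1,\ T\bar D\sqrt{\mathbb P(E_k)}\Big\}.$$
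The terms with $k>C\log(T\bar D)$ contribute at most $1/2$ in total. Taking the infimum over $\pi^\circ$ completes the proof. ∎

### A.3 Proof of Theorem 1

Here $\bar D=1$, so it suffices to show that every product law is $20$-stable.

The inequality in (S1) is trivial if $a\ne A^*$ or if $\delta\ge1/20$. If $\delta<1/20$, then $A^*$ is the greedy arm with probability $1-\delta>0.95$, and in that case $\Delta(A^*)=\delta$.

For (S2), Lemma 2(2) handles the unopened arms. By Lemma 2(1) and Markov's inequality, $\mathbb P(A^*\in S\mid\mathcal G)\le1/2$ with probability at least $0.96$. In that case every opened arm has $\mathbb E[D_a\mid\mathcal G]\ge1/2$. ∎

### A.4 Proof of Theorem 2

Here $\bar D\le2\sqrt K$. We show that a product law with $\Lambda$-soft means and $\delta>0$ is $H$-stable for $H=10^6\Lambda$.

Let $m_a=\mathbb E\mu_a$. Let $c$ be a greedy arm, and let $\sigma^2$ be the variance of $\mu_c$. Put $\gamma_a=m_c-m_a$, so that $\Delta(a)=\delta+\gamma_a$.

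**Proof of (S1).** If the inequality fails for arm $a$, then
$$\gamma_a>(H-1)\delta\qquad\text{and}\qquad\mu_a>\mu_c-\gamma_a/H.\tag{6}$$
Among the arms that satisfy the first condition, call $a$ *near* if $\gamma_a\le20\sigma$, and *far* otherwise. Arm $c$ is neither.

Suppose near arms exist. Then $\delta<20\sigma/(H-1)$. Let $M$ be the largest mean of a near arm, which is independent of $\mu_c$. If (6) holds for a near arm, then $M>\mu_c-\sigma/200$. Fact 2 and Markov's inequality for $D_c$ give, respectively,
$$\mathbb P\big(|M-\mu_c|\le\sigma/200\big)\le0.01,\qquad\mathbb P\big(M-\mu_c>\sigma/200\big)\le200\delta/\sigma\le0.01.$$

For the far arms, condition on $\mu_c=u$ with $u\ge m_c-10\sigma$. By Chebyshev's inequality this excludes probability at most $0.01$. Put $x_a=u-\gamma_a/H$ and $x'=u+400\delta$. Then
$$x_a-m_a\ge\frac{\gamma_a}4,\qquad x'-x_a\le\frac{401\gamma_a}{H-1}\le\frac{x_a-m_a}{200\Lambda}.$$
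Lemma 3 gives $\mathbb P(\mu_a>x_a)\le1.01\,\mathbb P(\mu_a>x')+0.01/K$.

On the unit cube, the function $1-\prod_a(1-p_a)$ is increasing, 1-Lipschitz in $\ell_1$, and concave along rays from the origin. By independence of the far arms,
$$\mathbb P(\text{some far }a\text{ has }\mu_a>x_a)\le1.01\,\mathbb P(\text{some far }a\text{ has }\mu_a>u+400\delta)+0.01.$$
After integration over $u$, the right side is at most $1.01\,\mathbb P(D_c>400\delta)+0.01\le0.013$. The total failure probability is below $0.05$.

**Proof of (S2).** Lemma 2(2) handles the unopened arms. Applied to $b\notin S$, whose conditional mean is still $m_b$, it also gives
$$\mathbb E[\mu_{A^*}\mid\mathcal G]\ge m_c+\delta-2\kappa\delta.$$
So an opened arm with $\mu_a\le m_c+\delta/2$ has $\mathbb E[D_a\mid\mathcal G]\ge\delta/4$.

It remains to treat opened arms with $\mu_a>m_c+\delta/2$. Put $\epsilon=\delta/(400\Lambda)$. Let $\mathcal T$ be the event that the second largest mean exceeds $m_c+\delta/2$ and is within $\epsilon$ of the largest. Let $M_i=\max_{j\ne i}\mu_j$. Conditioning on $M_i$ and applying Lemma 3,
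$$\mathbb P(\mathcal T)\le\sum_i\mathbb P\big(M_i>m_c+\delta/2,\ M_i\le\mu_i\le M_i+\epsilon\big)\le0.01\sum_i\big(\alpha(i)+1/K\big)=0.02.$$

By Lemma 2(1), the event $\mathcal B=\mathcal T\cup\{A^*\in S\}$ has probability at most $0.04$. Outside $\mathcal B$, each of the remaining arms has $D_a\ge\epsilon$. With probability at least $0.92$ we have $\mathbb P(\mathcal B\mid\mathcal G)\le1/2$. In that case all these arms satisfy $\mathbb E[D_a\mid\mathcal G]\ge\epsilon/2\ge\delta/H$. ∎

### A.5 Proof of Corollary 1

Each family is log-concave and closed under posterior updating, so it suffices to check softness.

**Gaussian.** By rescaling, take $\mu$ standard normal. Mills' ratio gives $xf(x)\le x(1+x)\,\mathbb P(\mu>x)$ for $x\ge0$. For $x\ge2\sqrt{\log K}$ we have $xf(x)\le e^{-x^2/4}\le1/K$. Hence $\Lambda=O(\log K)$.

For the other two families, define $\tau$ by $\tau(x)f(x)=\mathbb E[(\mu-m)\mathbf 1\{\mu>x\}]$. By Fact 2, this quantity is at most $C\sigma\log K\,(\mathbb P(\mu>x)+1/K)$. Fact 2 also gives $(x-m)f(x)\le1/K$ when $x-m\ge C\sigma\log K$. For the remaining $x\ge m$ in the interior of the support,
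$$(x-m)f(x)\le C\log^2K\cdot\frac{\sigma^2}{\tau(x)}\big(\mathbb P(\mu>x)+1/K\big).\tag{7}$$

**Gamma.** Differentiation shows that $\tau(x)=\sigma^2x/m$. This is at least $\sigma^2$, so (7) suffices.

**Beta$(p,q)$.** Put $s=(1-x)/(1-m)$. Here $\tau(x)=x(1-x)/(p+q)\ge s\sigma^2$, so (7) suffices when $s\ge e^{-3}K^{-1/q}$.

For smaller $s$, use $f(x)/f(m)\le e^qs^{q-1}$ and $(1-m)f(m)\le(1-m)/\sigma\le q+1$. These give
$$(x-m)f(x)\le(q+1)e^{q-3(q-1)}K^{1/q-1}\le CK^{1/q}/K.\qquad∎$$

### A.6 Proof of Proposition 2

Consider set cover instances with $n$ elements and polynomially many sets. For some $c>0$, it is NP-hard to distinguish instances with a cover of size $k\le n$ from instances with no cover of size $ck\log n$ (Raz and Safra 1997).

Use noiseless rewards. A safe arm pays $1/2$. Each set is an arm that pays $0$ and observes its elements. Each element is an arm whose mean is $1$ with probability $1/(2n)$, and $0$ otherwise. Let $T=n^3$.

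If a cover of size $k$ exists, then $\mathrm{OPT}_T\le k$. An $r$-competitive policy then makes at most $2rk$ mistakes in expectation.

Simulate the policy with all element means equal to zero. This environment has prior probability at least $1/2$. So with probability at least $3/4$, the simulation plays at most $16rk$ arms other than the safe arm.

Let $p_i$ be the probability that the simulation never observes element $i$. With prior probability at least $1/(4n)$, only element $i$ has mean $1$. In that environment the policy makes $T$ mistakes with probability at least $p_i$. Hence $\sum_ip_i\le8nrk/T\le1/4$ for $r=o(\log K)$ and large $n$.

Replace each played element by a set that contains it. With probability at least $1/2$ we obtain a cover of size at most $16rk$. If $r=o(\log K)$, this implies $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix B: Graph Structure and Proof for Theorem 3

The notation introduced here is local to this appendix. Put $q_i=1-\mu_i$. The *count* of an arm is the number of its samples observed so far.

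We use three properties of the uniform prior.

- The first $s$ samples of an arm are all ones with probability $1/(s+1)$.
- At count $s$, the posterior mean of $q_i$ is at least $1/(s+2)$, with equality if all samples were ones.
- At count $s$, the posterior density of $q_i$ is at most $s+1$.

**Lemma 4.** *Suppose arms are marked online, on the basis of the history, each at a moment when its count is at most $s$. Among the first $Q$ marked arms, the expected number with $q_i\le1/\ell$ is at most $Q(s+1)/\ell$.*

*Proof.* Condition on the history at each marking and use the density bound. ∎

**Fact 3** (Label Cover; Arora et al. 1998, Raz 1998, Feige 1998). *For every integer $g\ge2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log g)}$ into a biregular bipartite graph, an alphabet $\Sigma$, and a set of accepted label pairs for each edge. If the formula is satisfiable, some labeling of the vertices is accepted on all edges. Otherwise no labeling is accepted on more than a $g^{-162}$ fraction of the edges.*

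### B.1 Construction

Take $g=2^{\lceil\log^cN\rceil}$, where the constant $c\ge1$ satisfies $(c+1)(1-\varepsilon)<c$, and let $N$ be large. Put $h=g^6$ and $k=h^{12}$.

Replace every left vertex by the same number of copies, so that the left and right degrees satisfy $d_R\ge hk\,d_L$. This preserves both cases of Fact 3. Let $m$ be the resulting number of edges. Set
$$B=k|\Sigma|m^2,\qquad\lambda=d_LB,\qquad\rho=d_RB,$$
$$n=\lambda^2,\qquad b=\lambda\rho,\qquad p=\rho^2,\qquad\ell_j=B^{2j+1}b\quad(0\le j\le3).$$

The feedback graph has all self-loops, together with the following arms and observations.

1. Each left vertex $x$ and label $\sigma$ has a group $L_{x,\sigma}$ of $g\lambda$ arms. Each right vertex $y$ and label $\sigma'$ has a group $R_{y,\sigma'}$ of $g\rho$ arms.
2. Each edge $e=(x,y)$ and accepted pair $(\sigma,\sigma')$ has $gpb\ell_0$ disjoint *paths*. A path consists of a *head*, which observes a *middle*, which observes a *tail*. Every arm of $R_{y,\sigma'}$ observes all these heads. Every arm of $L_{x,\sigma}$ observes all these tails.
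3. Each edge $e$ has groups $Z_{e,j}$ of $g\ell_j$ arms, for $j=1,2,3$. Every tail of $e$ observes all of $Z_{e,1}$. For $j=1,2$, every arm of $Z_{e,j}$ observes all of $Z_{e,j+1}$.

Let $T=m^2B\ell_3$. Then $K\ge gm\ell_3$, $T\le K^2$ and $\log K=O(\log^{c+1}N)$. The regret of any policy equals its expected number of zero rewards minus $T/(K+1)$, and $T/(K+1)\le mB$.

The paths form the AND gate. Suppose the tails receive $n'$ side observations and the heads receive $p'\ge n'$. We will see that about $B$ zero rewards then buy a tail with $1/q_i$ of order $B\sqrt{n'p'}$, and not much more.

### B.2 Satisfiable Formulas

We give a policy with $O(mB\log T)$ zero rewards in expectation. It ignores all samples other than those mentioned. Say that an arm has *run $s$* if its first $s$ retained samples are ones.

Suppose every arm of a group has $s\le\ell$ retained samples. To *search for run $\ell$*, take the arms with run $s$ in turn. Play each until it gives a zero or reaches run $\ell$, and stop at the first success. Each attempt succeeds with probability $(s+1)/(\ell+1)$. So the search costs at most $(\ell+1)/(s+1)$ zeros in expectation, and each later play of the arm found costs $1/(\ell+2)$. In a group of $g\ell$ arms, the search fails with probability at most $e^{-g/2}$.

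**Labels.** Fix a labeling that is accepted on all edges. In the group of each chosen left label, search for run $\lambda$ and play the arm found $n$ times. On the right, search for run $\rho$ and play the arm found $p$ times. The total expected cost is $O(mB)$.

**Paths.** For each edge, go through those paths of the chosen pair whose head has run $p$ and whose tail has run $n$. Play the head until the middle shows a zero or reaches run $b$. In the latter case, play the middle until the tail shows a zero or reaches run $\ell_0$. Stop at the first tail with run $\ell_0$.

Since $b^2=np$, one attempt has expected cost at most
$$\frac{1+\log b}{p+2}+\frac1{b+1}\cdot\frac{(n+1)\log\ell_0}{b+2}=O\Big(\frac{\log T}{p}\Big).$$
It succeeds with probability $\frac{n+1}{(b+1)(\ell_0+1)}\ge\frac1{4Bp}$. The expected cost per edge is therefore $O(B\log T)$.

A path has all three required runs with probability at least $1/(8pb\ell_0)$. So the supply of paths runs out with probability at most $e^{-g/8}$.

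**Final groups.** For each edge, play the tail found $B\ell_0$ times. Then, for $j=1,2$, search $Z_{e,j}$ for run $\ell_j$ and play the arm found $B\ell_j$ times. This costs $O(B)$ per edge.

Every arm of every $Z_{e,3}$ now has $\ell_3/B$ retained samples. Search the union of these groups for run $m\ell_3$, and play the arm found until time $T$. This costs $O(mB)$.

Reaching the horizon earlier only lowers the cost. Failed searches contribute $O(mTe^{-g/8})=o(1)$. Hence $\mathrm{OPT}_T=O(mB\log T)$.

### B.3 Unsatisfiable Formulas

Fix any policy. *Charge* $q_i+1/(s+2)$ for a play of arm $i$ at count $s$. The expected total charge is at most twice the expected number of zero rewards. Let $\mathcal C$ be the event that the total charge is at most $gmB$. We show that $\mathbb P(\mathcal C)=O(1/g)$.

We use two observations, valid for integers $s\ge1$ and reals $Q\ge1$.

**(a)** If an arm is played $r$ times at counts below $3s$, it is charged at least $r/(4s)$.

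**(b)** Suppose some arms are marked online at the moment their count reaches $3s$. By Lemma 4, outside an event of probability $1/h$, the first $Q$ marked arms all have $q_i>1/(4hQs)$. If in addition at most $Q$ arms are marked, then every play of an arm that is eventually marked, or never reaches count $3s$, is charged at least $1/(4hQs)$.

**Step 1: labels.** The arms of the left groups receive no side observations. Mark each of them just before its first play. That play is charged at least $1/2$, so at most $2gmB$ arms are marked on $\mathcal C$.

Fix $r>0$. A left group that is played more than $(r\lambda)^2$ times either contains a marked arm with $q_i\le1/(r\lambda)$, or is charged more than $r\lambda$. Counting only outcomes in $\mathcal C$, Lemma 4 bounds the expected number of such groups by
$$\frac{3gmB}{r\lambda}=\frac{3g}r\cdot\frac m{d_L}.\tag{8}$$
This is $3g/r$ per left vertex. The same bound holds on the right, with $\rho$ in place of $\lambda$.

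Call a label *heavy* if its group exceeds this number of plays for $r=1/k$, and *very heavy* if it does so for $r=h$. Call an edge *bad* if any of the following holds.

- Its paths and its groups $Z_{e,j}$ are charged more than $F=hB$ in total.
- One of its endpoints has a very heavy label, or more than $hk$ heavy labels.
- Both endpoints have at most $hk$ heavy labels, and some accepted pair consists of two heavy labels.

On $\mathcal C$, the first condition holds for at most a $g/h$ fraction of the edges. By (8) and biregularity, the second holds for an expected fraction of at most $12g/h$. For the third, give each vertex a uniformly random heavy label, if it has one. Fact 3 then bounds the fraction of such edges by $(hk)^2g^{-162}=1/h$.

**Step 2: paths.** Consider an edge that is not bad. For each of its paths, the left group is played at most $n'$ times and the right group at most $p'$ times, where $(n',p')$ is one of two *types*:
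$$\big((\lambda/k)^2,\ (h\rho)^2\big)\qquad\text{or}\qquad\big((h\lambda)^2,\ (\rho/k)^2\big).$$
For both types, $b'=\sqrt{n'p'}$ equals $hb/k$, and $n'\le b'\le p'$ are integers.

For each edge and type, mark a tail when its count reaches $3n'$, provided that the two bounds of this type hold at that moment. We claim that its path has then been charged at least $n'/(4b')$. Apply (a) at each stage of the following argument.

- Either the tail has been played $n'$ times, at a charge of at least $1/4$, or the middle has been played $n'$ times.
- In the latter case, if the middle's count is below $3b'$, its charge is at least $n'/(4b')$.
- Otherwise, consider the middle's first $3b'$ samples. Either $b'$ of them came from its own plays, at a charge of at least $1/4$, or the head has been played $b'$ times.
- In the latter case, if the head's count is below $3p'$, its charge is at least $b'/(4p')=n'/(4b')$.
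- Otherwise, at least $p'$ of the head's first $3p'$ samples came from its own plays, at a charge of at least $1/4$.

This proves the claim. On an edge that is not bad, at most $Q=4Fb'/n'$ tails are therefore marked for each type. Outside the exceptional event of (b), the tails of that type are played at most $4hQn'F=16hF^2b'$ times. The two types together give at most $32h^4B\ell_0/k$ plays of tails.

**Step 3: the next two groups.** Suppose a group is charged at most $F$, and each of its arms receives at most $s$ side observations. Mark its arms at count $3s$. By (a), at most $4F$ arms are marked. Outside the exceptional event of (b), the group is played at most $16hF^2s=16h^3B^2s$ times.

Apply this to $Z_{e,1}$ and then to $Z_{e,2}$, each time with $s$ equal to the preceding deterministic bound. Declare an edge bad also if one of its four exceptional events from (b) occurs. On every remaining edge, each arm of $Z_{e,3}$ receives at most
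$$2^{13}h^{10}B^5\ell_0/k\le s_*:=\ell_3/(Bh)$$
side observations.

Counting only outcomes in $\mathcal C$, the expected number of bad edges is $O(gm/h)$. So, outside an event of probability $O(1/g)$, there are at most $g^2m/h$ bad edges on $\mathcal C$.

**Step 4: the last group.** Call an arm of some $Z_{e,3}$ *clean* if the first $s_*$ entries of its sample sequence are ones. By Chernoff's bound, outside an event of probability $me^{-gBh/3}\le1/g$, every $Z_{e,3}$ has at most $2gBh$ clean arms.

Mark a clean arm when its count reaches $3s_*$. By (a), the edges that are not bad contribute at most $4gmB$ marks on $\mathcal C$. The bad edges contribute at most $2g^3mB$. So at most $Q=3g^3mB$ arms are marked.

Put $\ell_*=12m\ell_3/g^2$. Each of the following events has probability at most $1/g$.

- *One of the first $Q$ marked arms has $q_i\le1/\ell_*$.* Lemma 4 gives the bound $4Qs_*/\ell_*=1/g$.
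- *An arm of some $Z_{e,3}$ has $q_i\le1/\ell_*$ and is not clean.* The expected number of such arms is at most $gm\ell_3s_*/\ell_*^2\le1/g$.
- *An arm outside the groups $Z_{e,3}$ has $q_i\le1/\ell_*$.* The number of arms outside these groups is at most $7g|\Sigma|^2m^5B^4\ell_0\le\ell_*/g$.

Now exclude all the exceptional events. Every arm then has $q_i>1/\ell_*$ or never reaches count $3s_*$. So every play is charged at least $1/\ell_*$, and the total charge is at least
$$T/\ell_*=g^2mB/12>gmB.$$
This contradicts $\mathcal C$. Hence $\mathbb P(\mathcal C)=O(1/g)\le1/2$, and every policy receives at least $gmB/4$ zero rewards in expectation.

### B.4 Completing the Proof

By the choice of $c$, we have $2^{\log^{1-\varepsilon}K}\le\sqrt g$ for large $N$. Suppose an efficient policy has this competitive ratio.

On satisfiable formulas, its expected number of zero rewards is $O(\sqrt g\,mB\log T)$, which is at most $gmB/8$. On unsatisfiable formulas, it is at least $gmB/4$.

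The environment can be simulated from the Beta predictive probabilities. By Hoeffding's inequality, $O(T^2)$ simulated runs distinguish the two cases with probability at least $2/3$. This decides 3SAT in randomized time $2^{O(\log^{c+1}N)}$. ∎
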